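# LP Recovery on Noisy Stable Instances: A Short Proof by Vertex Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Lang, Reddy, Sontag and Vijayaraghavan (2021) proved that when random noise is added to an expansion stable Potts instance, the local LP relaxation still finds a point close to the original MAP solution. Their proof constructs and analyzes two randomized rounding algorithms. We replace both by one explicit certificate, which assigns a price to each vertex. The whole proof consists of one inequality for vertex sets, its integral over level sets, and a union bound. It gives the theorem under the same hypotheses and, for $k$ labels, improves a factor $\sqrt{k}$ in the error bound to $O(\sqrt{\log k})$.

## 1 Introduction

This paper concerns MAP inference in the ferromagnetic Potts model. An instance $(G,c,w)$ has a graph $G=(V,E)$ on $n$ vertices, real node costs $c(u,i)$, and edge weights $w(u,v)\ge 0$. The task is
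$$
\min_{h:V\to[k]}\ \sum_{u\in V}c(u,h(u))+\sum_{uv\in E}w(u,v)\,\mathbf 1[h(u)\ne h(v)].
$$
The problem is NP-hard, yet its local LP relaxation often gives nearly the right answer.

To account for this, Lang, Reddy, Sontag and Vijayaraghavan [LRSV21] start from a $(2,1,\psi)$-expansion stable instance with MAP solution $\bar x$. They add independent sub-Gaussian noise, with parameters $\sigma_{u,i}$ on the costs and $\gamma_{u,v}$ on the weights. Their main result (Theorem 6.2 there) says that, with high probability, the LP solution $\hat x$ of the noisy instance satisfies
$$
\frac12\|\hat x_V-\bar x_V\|_1\le\frac{2C}{\psi}\sqrt{nk}\,\sqrt{\sum_{u,i}\sigma_{u,i}^2+k^2\sum_{uv}\gamma_{u,v}^2}\tag{1}
$$
for a universal constant $C<1$.

Their proof has three stages. First, a flow argument restricts the LP to a subset $L^*(G)$ of its feasible region, where the objective takes a metric form. Second, they prove a curvature inequality. For this they mix an LP point with $\bar x$, round the mixture at random, establish three rounding guarantees, and undo the mixing by convexity. Third, another rounding algorithm bounds the effect of the noise uniformly over $L^*(G)$.

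*Is there a direct reason why the LP solution stays near $\bar x$?*

We give one. Up to an additive constant, a labeling pays its node costs and earns the weights of its uncut edges. In $\bar x$, let the two endpoints of each uncut edge share its earnings equally, and call the net payment of a vertex its *price*. Stability implies that no set of vertices can pay less than its total price by breaking away and adopting a single label. In fact, the set pays at least $\psi$ extra for each member whose label changes. An LP point is a fractional partition of $V$ into such sets, so it pays at least $\psi$ extra per unit of error.

**Technical contributions.**

- In Section 4, we define the prices and prove the inequality for sets. The factor $\frac12$ in the definition of stability matches the equal sharing of an edge between its endpoints.
- In Section 5, we integrate this inequality and obtain the curvature theorem of [LRSV21] on the entire local polytope. This requires no $L^*(G)$, metric form, mixing or rounding guarantees.
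- In Section 6, we prove (1). The integral from Section 5 is linear in the instance, so it also handles the noise. The union bound ranges over $(2k)^n$ objects rather than $2^{nk}$, which gives the improved dependence on $k$.

## 2 Related work

**Perturbation stability.** Makarychev, Makarychev and Vijayaraghavan [MMV14] used rounding schemes to prove that relaxations are exact on stable instances. Rounding a point close to an integral solution was developed in [AMM17] for multiway cut and in [LSV18] for Potts models. It also underlies [LRSV21] and the related structure theorem of [LSV21]. The alternative, dual proof of curvature in [LRSV21] does not avoid this machinery, because it invokes the exactness theorem obtained by rounding. We know of no later proof of (1).

We retain three ideas from [LRSV21]: testing stability at one adversarial perturbation, expanding a label along threshold sets, and reducing the noise to a finite union bound. Our contribution is the explicit certificate that connects them and removes the intermediate constructions.

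**Level sets and expansion moves.** Thresholding LP variables is standard [KT02], and Chekuri and Ene [CE11] treat labeling relaxations through level sets and the Lovász extension. The integral in Lemma 5.1 is the one Charikar [Cha00] used for densest subgraphs. Summing one expansion inequality per label goes back to Boykov, Veksler and Zabih [BVZ01].

**Dual solutions and cost sharing.** Komodakis and Tziritas [KT07] obtain dual solutions from the flows computed by expansion moves. Osokin, Vetrov and Kolmogorov [OVK11] study a dual with one multiplier per vertex, and our prices can be viewed as a closed-form solution of that kind. Equal sharing of edges is the Shapley value of the graph games of Deng and Papadimitriou [DP94]. Summing coalition inequalities over a fractional partition is the easy direction of the Bondareva–Shapley theorem [Sha67]. The proofs below do not invoke any of these results.

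## 3 Preliminaries

For $F\subseteq E$, write $w(F)=\sum_{uv\in F}w(u,v)$. For $T\subseteq V$, let $E[T]$ be the set of edges with both endpoints in $T$, and $\partial T$ the set with exactly one.

A point $x$ of the *local polytope* $L(G)$ consists of a distribution $x_u$ on $[k]$ for each vertex and, for each edge, a distribution $x_{uv}$ on $[k]^2$ with marginals $x_u$ and $x_v$. In particular, $x_{uv}(i,i)\le\min\{x_u(i),x_v(i)\}$. Labelings are identified with integral points. For $\theta=(c,w)$, the *local LP* minimizes
$$
\langle\theta,x\rangle=\sum_{u,i}c(u,i)x_u(i)+\sum_{uv\in E}w(u,v)\Big(1-\sum_i x_{uv}(i,i)\Big)\tag{2}
$$
over $L(G)$.

**Definition 3.1 (Recovery error).** The error of $x\in L(G)$ relative to a labeling $\bar x$ is
$$
\operatorname{err}(x)=\frac12\|x_V-\bar x_V\|_1=\sum_u\sum_{i\ne\bar x(u)}x_u(i),
$$
where $x_V=(x_u)_{u\in V}$.

**Definition 3.2 (Expansion).** An expansion of $\bar x$ is a labeling $h\neq\bar x$ obtained by giving all vertices of some set $T$ one common label and leaving the other vertices unchanged.

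## 4 Expansion stability and vertex prices

**Definition 4.1 (Expansion stability [LRSV21]).** An instance $(G,c,w)$ with unique MAP solution $\bar x$ is *$(2,1,\psi)$-expansion stable* if $\langle\theta',h\rangle>\langle\theta',\bar x\rangle$ for every expansion $h$ of $\bar x$ and every $\theta'=(c',w')$ with
$$
c\le c'\le c+\psi\mathbf 1,\qquad w/2\le w'\le w.
$$

In [LRSV21] the condition is phrased using the unique MAP solution of each $(G,c',w)$. That solution is always $\bar x$, since a unique minimizer is locally constant in $c'$ and the box of allowed costs is connected. Unless stated otherwise, $\psi>0$.

Fix $\bar x$ from now on, and let $A=\{uv\in E:\bar x(u)=\bar x(v)\}$ be its set of uncut edges.

**Definition 4.2 (Prices and slack).** Let $\theta=(c,w)$ have arbitrary real entries. The *price* of a vertex $u$ and the *slack* of a set $T$ with label $i$ are
$$
p_\theta(u)=c(u,\bar x(u))-\frac12\sum_{v:\,uv\in A}w(u,v),
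$$
$$
s_\theta(i,T)=\sum_{u\in T}\big(c(u,i)-p_\theta(u)\big)-w(E[T]).
$$

The prices add up to the cost of $\bar x$, apart from the constant $w(E)$:
$$
\sum_u p_\theta(u)=\sum_u c(u,\bar x(u))-w(A)=\langle\theta,\bar x\rangle-w(E).\tag{3}
$$

**Lemma 4.3 (Stability gives slack).** *Let $\theta$ be $(2,1,\psi)$-expansion stable with MAP solution $\bar x$. For all $i\in[k]$ and $T\subseteq V$,*
$$
s_\theta(i,T)\ge\psi\,\big|\{u\in T:\bar x(u)\ne i\}\big|.
$$

*Proof.* Halve the weights on $A$ and add $\psi$ to every cost $c(u,\bar x(u))$. By stability, relabeling $T$ with $i$ does not decrease this perturbed objective. An edge of $A$ can become cut only if it lies in $\partial T$. An edge outside $A$ is already cut, and becomes uncut if it lies in $E[T]$. Hence
$$
\psi\,\big|\{u\in T:\bar x(u)\ne i\}\big|
\le\sum_{u\in T}\big(c(u,i)-c(u,\bar x(u))\big)+\frac12w(A\cap\partial T)-w(E[T]\setminus A).
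$$
The right side equals $s_\theta(i,T)$, because
$$
\frac12\sum_{u\in T}\ \sum_{v:\,uv\in A}w(u,v)=\frac12w(A\cap\partial T)+w(A\cap E[T]).\qquad\square
$$

## 5 Curvature around the MAP solution

For $x\in L(G)$, define the level sets and their total slack by
$$
T_{i,t}=\{u:x_u(i)>t\},\qquad S_\theta(x)=\sum_{i=1}^k\int_0^1s_\theta(i,T_{i,t})\,dt.
$$
Note that $S_\theta(x)$ is linear in $\theta$. A vertex $u$ lies in $T_{i,t}$ for an interval of $t$ of length $x_u(i)$, and these lengths sum to $1$ over $i$. So for every real $\theta$,
$$
S_\theta(x)=\sum_{u,i}c(u,i)x_u(i)-\sum_u p_\theta(u)-\sum_i\int_0^1w(E[T_{i,t}])\,dt.\tag{4}
$$

**Lemma 5.1 (Bounds on total slack).** *Let $x\in L(G)$.*

*(a) If $w\ge0$, then $S_\theta(x)\le\langle\theta,x\rangle-\langle\theta,\bar x\rangle$.*

*(b) If $\theta$ is $(2,1,\psi)$-expansion stable with MAP solution $\bar x$, then $S_\theta(x)\ge\psi\operatorname{err}(x)$.*

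*Proof.* (a) An edge $uv$ lies in $E[T_{i,t}]$ for an interval of $t$ of length $\min\{x_u(i),x_v(i)\}\ge x_{uv}(i,i)$. Substitute this and (3) into (4), and compare with (2).

(b) Apply Lemma 4.3 to $T_{i,t}$, integrate over $t$, and sum over $i$. Each pair $(u,i)$ with $i\ne\bar x(u)$ contributes $\psi x_u(i)$ to the lower bound. $\square$

Together, the two parts prove Theorem 5.2 of [LRSV21].

**Theorem 5.2 (Curvature).** *If $\theta$ is $(2,1,\psi)$-expansion stable with MAP solution $\bar x$, then every $x\in L(G)$ satisfies*
$$
\operatorname{err}(x)\le\frac{\langle\theta,x\rangle-\langle\theta,\bar x\rangle}{\psi}.
$$

## 6 Recovery on noisy stable instances

A mean-zero random variable $\xi$ is *sub-Gaussian with parameter $\tau$* if $\mathbb E e^{\lambda\xi}\le e^{\lambda^2\tau^2/2}$ for all real $\lambda$. Suppose $Z=\sum_ja_j\xi_j$ is a linear combination of independent such variables, with $\sum_ja_j^2\tau_j^2\le\nu^2$. Then $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\nu^2/2}$, and Markov's inequality gives the usual bound
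$$
\mathbb P[Z>r\nu]\le e^{-r^2/2}\qquad(r>0).\tag{5}
$$

**Generative model [LRSV21].** The latent instance $\bar\theta=(\bar c,\bar w)$ is $(2,1,\psi)$-expansion stable with MAP solution $\bar x$. The observed instance is $\hat\theta=\bar\theta+\tilde\theta$. The entries $\tilde c(u,i)$ and $\tilde w(u,v)$ of the noise $\tilde\theta$ are independent, have mean zero, and are sub-Gaussian with parameters $\sigma_{u,i}$ and $\gamma_{u,v}$. The edge noise is bounded below so that $\bar w+\tilde w\ge0$.

**Theorem 6.1 (Near persistence).** *Let $\nu^2=\sum_{u,i}\sigma_{u,i}^2+k^2\sum_{uv}\gamma_{u,v}^2$ and $r>0$. With probability at least $1-(2k)^ne^{-r^2/2}$, every optimal solution $\hat x$ of the observed LP satisfies*
$$
\operatorname{err}(\hat x)\le\frac{r\nu}{\psi}.
$$
*In particular, (1) holds with $C=0.8$ with probability at least $1-e^{-nk/2}$.*

*Proof.* Since $\hat x$ is optimal for $\hat\theta$, Lemma 5.1(a) gives $S_{\hat\theta}(\hat x)\le0$. By Lemma 5.1(b) and linearity,
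$$
\psi\operatorname{err}(\hat x)\le S_{\bar\theta}(\hat x)=S_{\hat\theta}(\hat x)-S_{\tilde\theta}(\hat x)\le-S_{\tilde\theta}(\hat x).
$$
Expand the last term using (4) and (3). Each average $\sum_i\tilde c(u,i)\hat x_u(i)$ is at least $\min_i\tilde c(u,i)$, and each of the $k$ integrals is at most $\max_T\tilde w(E[T])$. Therefore
$$
\psi\operatorname{err}(\hat x)\le\max_{h:V\to[k],\ T\subseteq V}Z(h,T),\tag{6}
$$
where
$$
Z(h,T)=\sum_u\big(\tilde c(u,\bar x(u))-\tilde c(u,h(u))\big)+k\,\tilde w(E[T])-\tilde w(A).
$$
For fixed $(h,T)$, each $\tilde c(u,i)$ has coefficient in $[-1,1]$ and each $\tilde w(u,v)$ has coefficient in $[-1,k]$. Thus (5) applies, and a union bound over the $(2k)^n$ pairs proves the first claim.

For the second claim, take $r=1.6\sqrt{nk}$. Since $2k\le2^k$, the failure probability is at most $e^{(\ln2-1.28)nk}\le e^{-nk/2}$. $\square$

Taking $r=2\sqrt{n\ln(2k)}$ instead gives the improved dependence on $k$: with probability at least $1-(2k)^{-n}$,
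$$
\operatorname{err}(\hat x)\le\frac{2\nu}{\psi}\sqrt{n\ln(2k)}.
$$

Corollary 6.3 of [LRSV21] uses a version of (1) with $k^2/4$ in place of $k^2$. That version also follows from (6).

**Corollary 6.2 (Regular graphs).** *With probability at least $1-2e^{-nk/25}$, inequality (1) holds with $C=0.8$ and with $k^2/4$ in place of $k^2$.*

*In particular, let $G$ be $d$-regular. Suppose a fraction $\rho$ of the vertices have noise parameter $\sigma$ on every label, a fraction $\eta$ of the edges have parameter $\gamma$, and there is no other noise. Then, with the same probability,*
$$
\frac{\operatorname{err}(\hat x)}{n}\le\frac{2Ck}{\psi}\sqrt{\rho\sigma^2+\frac{\eta dk}{8}\gamma^2}.
$$

The calculation is in Appendix A.

## 7 Conclusion

Expansion stability provides explicit vertex prices that no set of vertices can undercut by adopting a single label. The slack of these prices, integrated over level sets, lies between $\psi$ times the recovery error and the objective gap, and it is linear in the instance. These facts give both the curvature theorem and the noisy recovery theorem of [LRSV21].

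## Appendix A: Details for the remaining recovery guarantees

This appendix derives the other recovery statements in the main text of [LRSV21]. None of it is needed for Theorem 5.2 or Theorem 6.1.

**Proof of Corollary 6.2.** Put
$$
\nu_0^2=\sum_{u,i}\sigma_{u,i}^2+\frac{k^2}{4}\sum_{uv}\gamma_{u,v}^2,\qquad Z_0=\frac k2\tilde w(E)-\tilde w(A).
$$
The edge coefficients of $Z(h,T)-Z_0$ are $\pm k/2$, and those of $Z_0$ are $k/2$ or $k/2-1$. So (5) applies to both with $\nu_0$, and gives
$$
\mathbb P\Big[\max_{h,T}\big(Z(h,T)-Z_0\big)>1.3\sqrt{nk}\,\nu_0\Big]\le2^{nk}e^{-0.845nk},
$$
$$
\mathbb P\big[Z_0>0.3\sqrt{nk}\,\nu_0\big]\le e^{-0.045nk}.
$$
Both probabilities are at most $e^{-nk/25}$. Outside these events, (6) gives $\psi\operatorname{err}(\hat x)\le1.6\sqrt{nk}\,\nu_0$. In the regular case, $\nu_0^2=nk(\rho\sigma^2+\eta dk\gamma^2/8)$. $\square$

**Exact recovery ([LRSV21], Theorem 4.2).** Suppose Definition 4.1 holds with $\psi=0$, which is called $(2,1)$-expansion stability. There are finitely many expansions and the set of allowed weights is compact, so the strict inequalities persist for some $\psi>0$. By Theorem 5.2, every LP optimum $x$ has $x_V=\bar x_V$. The marginal constraints then force $x=\bar x$.

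**Deterministic corruption ([LRSV21], Corollary 5.3).** Let $L^*(G)$ consist of the points of $L(G)$ with $x_{uv}(i,i)=\min\{x_u(i),x_v(i)\}$ for all edges and labels. It contains every labeling. Let $\bar\theta$ be $(2,1,\psi)$-expansion stable with MAP solution $\bar x$. Let $\hat\theta$ be any instance on $G$, with LP optimum $\hat x$ and MAP solution $\hat x^{\mathrm{MAP}}$, and set
$$
D=\sup_{x\in L^*(G)}\big|\langle\hat\theta,x\rangle-\langle\bar\theta,x\rangle\big|.
$$
Replace each $\hat x_{uv}$ by a maximal coupling of its marginals. This gives a point $y\in L^*(G)$ with $y_V=\hat x_V$ and, by (2), no larger cost under $\hat\theta$. By Theorem 5.2,
$$
\psi\operatorname{err}(\hat x)\le\langle\bar\theta,y\rangle-\langle\bar\theta,\bar x\rangle\le\langle\hat\theta,y\rangle-\langle\hat\theta,\bar x\rangle+2D\le2D.
$$
The triangle inequality now yields
$$
\frac12\|\hat x_V-\hat x_V^{\mathrm{MAP}}\|_1\le\frac{2D}{\psi}+\frac12\|\hat x_V^{\mathrm{MAP}}-\bar x_V\|_1.
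$$
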